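# Forgetting is necessary for distribution-free generalization of almost all sigmoidal recursive networks with a trainable context

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrent and recursive networks with small weights are close to Markovian models, and they generalize independently of the input distribution. We prove a converse. Consider tanh or logistic networks of any width and fan-out. The labels range over a cube of any dimension, and one leaf receives a freely trainable context; for sequences this is the initial state. If a class of such networks has finite fat-shattering dimension at every scale, then almost every network in the class forgets: the influence of a single subtree tends to zero with its depth, uniformly over all inputs. One real input of arbitrarily small amplitude suffices for this conclusion. For sequences the condition is the echo state property, and it is also sufficient on compact sets of weights. If the weights are generic and every recursive matrix of a tanh network has determinant of modulus less than one, the necessity holds for a single network of which only the context is trained, with forgetting on every smaller cube of labels.

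**Keywords:** Architectural Bias, Recursive Networks, Echo State Property, Learnability

## 1. Introduction

Recurrent neural networks (RNNs) process sequences of any length with a fixed number of weights, and recursive networks (RecNNs) do the same for trees. The number of weights alone does not bound the number of examples they need. Their VC dimension grows with the length of the inputs [19], they are not distribution-free learnable on inputs of unlimited size [14], and the growth persists for classification with a margin [9]. These lower bounds use specially constructed weights.

Positive results rest on stability. Hammer and Tiňo [15] showed that RNNs with contractive transition function are close to definite memory machines and admit distribution-free generalization bounds. Hammer, Tiňo and Micheli [16] extended both facts to trees. Later bounds which do not grow with the length likewise assume contraction [8, 13], and Miller and Hardt [21] studied experimentally what this assumption costs. In [16] the Markovian bias appears as one sufficient condition among several conceivable ones. This leaves open whether some other region of the weight space combines lasting memory with the same statistical guarantee. For gradient descent, a conflict between storing information and learning is well known [6]. We ask whether there is a conflict for every learning algorithm.

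We show that there is, provided the labels are real-valued and the context at one leaf is trainable. *Apart from a set of weights of measure zero, every network in a learnable class forgets* (Theorem 18). For sequences, forgetting is Jaeger's echo state property [17], and we obtain a characterization of the learnable part of the weight space up to null sets (Theorem 19). For trees, forgetting refers to one subtree at a time. It implies that the network can implement only definite memory tree models (Corollary 20). If the weights are generic and the recursive matrices contract volume, the failure of generalization already occurs with all weights frozen (Theorem 16). The closest converse known to us is due to Manjunath [20], who characterized the echo state property by continuous dependence on the input. That result does not concern sample complexity.

We assume nothing about the number of inputs relative to the number of neurons, and this causes most of the difficulty. A single weak input cannot place the state where it is needed, and along some trajectories it cannot even move the state in all directions. Moreover, a network can fail to forget although no gradient grows exponentially. We therefore have to exclude three kinds of memory: exponential amplification of differences, slower amplification, and preservation without amplification.

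Several tools are borrowed. The rank arguments are in the tradition of discrete-time accessibility [18], which was studied for a single RNN in [2] and for ensembles in continuous time in [1]. Complex poles of tanh were used to separate neurons by Fefferman [10]. Exponential amplification is treated by the Lyapunov–Perron method of Pesin theory [5], and preservation of differences by Ax's theorem on exponentials of analytic functions [4].

We first introduce the models and show that one input can steer many copies of a network independently. We derive from this a geometric restriction on learnable networks, and then exclude the three kinds of memory in turn. Finally, we collect the consequences for learnability and discuss the assumptions.

## 2. Tree-processing models

Fix a fan-out $k\ge1$, a number of neurons $n\ge 1$ and a label dimension $d\ge1$. Put $X=[-1,1]^d$, $U=(-1,1)^n$ and $\bar U=[-1,1]^n$. A *tree* is either the empty tree or has the form $x(t_1,\dots,t_k)$ with a label $x\in X$ and trees $t_l$. For $k=1$ trees are sequences. Norms are Euclidean, and $B(z,r)$ is the open ball of radius $r$ around $z$.

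**Definition 1** *A* recursive network *has weights $\theta=(A,W_1,\dots,W_k,b)$ with $A\in\mathbb R^{n\times d}$, $W_l\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and transition function*
$$f(x,u_1,\dots,u_k)=\tanh(Ax+W_1u_1+\dots+W_ku_k+b).$$
*The* state *$\tilde f_y(t)$ is $y$ for the empty tree and $f(x,\tilde f_y(t_1),\dots,\tilde f_y(t_k))$ for $t=x(t_1,\dots,t_k)$. The output is $g(\tilde f_y(t))$.*

Throughout, $y\in\bar U$ is fixed, and so is a non-constant real analytic function $g:\mathbb R^n\to\mathbb R$, for instance a sigmoidal feedforward network. Logistic networks are covered as well: the substitution $u\mapsto 2u-1$ turns them into tanh networks with recursive matrices $W_l/4$.

**Definition 2** *A* marked tree *$\tau$ is a tree in which one empty subtree is marked. Its* depth *is the depth of the mark. We write $F_{\theta,\tau}(z)$ for the state of the root when the mark receives the context $z$ and all other empty subtrees receive $y$. For a set $E$ of weights put*
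$$\mathcal H(E)=\{\tau\mapsto g(F_{\theta,\tau}(z))\mid \theta\in E,\ z\in U\}.$$

For $k=1$ this is the class of RNNs with arbitrary initial context considered in [16]. For every $k$ it is also realized by ordinary RecNNs with fixed $y$ which have one additional input symbol with unrestricted input weights. A leaf carrying that symbol can have any state in $U$ and plays the role of the mark.

**Definition 3** *The network $\theta$* forgets *if*
$$\delta_L(\theta)=\sup\{\operatorname{diam}F_{\theta,\tau}(\bar U)\mid \tau \text{ has depth at least } L\}$$
*tends to $0$ as $L\to\infty$. It* forgets on $\alpha X$ *if this holds with all labels restricted to $\alpha X$.*

**Definition 4** *Inputs $\tau_1,\dots,\tau_q$ are* $\gamma$-shattered *by a function class if there are thresholds $r_1,\dots,r_q$ such that every sign pattern of the numbers $h(\tau_j)-r_j$ is realized by some $h$ in the class with all $|h(\tau_j)-r_j|\ge\gamma$. The class is* learnable *if for every $\gamma>0$ the size of the $\gamma$-shattered sets is bounded.*

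For bounded classes this finiteness of the fat-shattering dimension is equivalent to distribution-free uniform convergence [3]. It is the criterion for the UCED property used in [16, Lemma 16].

**Definition 5** *Denote the first column of $A$ by $a$. The weights $\theta$ are* generic *if the entries of $a,W_1,\dots,W_k$ are algebraically independent over $\mathbb Q$.*

Almost all weights are generic. For generic weights every $W_l$ is invertible, all entries of $W_l$, $W_l^{-1}$ and $W_l^{-1}a$ are nonzero, and the numbers $|a_j|$ are nonzero and distinct.

We describe the computation along the path from the mark to the root as a dynamical system. Fix a generic $\theta$. A *step* is a map
$$\sigma(u)=\tanh\Big(W_lu+\sum_{j\ne l}W_ju_j+b+Ax\Big)$$
with $x\in X$ and with $u_j$ in the closure of the set of all states $\tilde f_y(t)$. The steps form a compact family of injective analytic local diffeomorphisms of $\mathbb R^n$ with uniformly bounded first and second derivatives. A *word* is a finite composition of steps. Every $F_{\theta,\tau}$ is a word, and every word is a stepwise limit of such maps. For a given sequence of steps $\sigma_t$, an *orbit* is a sequence with $u_t=\sigma_t(u_{t-1})$, and we put $F_{i,j}=\sigma_j\circ\dots\circ\sigma_{i+1}$.

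The *attractor* $\mathcal A=\bigcap_m\bigcup_{|w|=m}w(\bar U)$ is a compact subset of $U$. Every step maps $\mathcal A$ into itself. By compactness, every point of $\mathcal A$ is the image of a point of $\mathcal A$ under some step. Finally we define
$$\lambda_{\max}=\lim_{T\to\infty}\frac1T\log\sup\|Dw(z)\|,\qquad \lambda_{\rm vol}=\lim_{T\to\infty}\frac1T\log\sup|\det Dw(z)|,$$
with suprema over words of length $T$ and $z\in\bar U$. The limits exist by submultiplicativity, and $\lambda_{\rm vol}\le n\lambda_{\max}$.

## 3. One input steers many copies of a network

Consider $N$ copies of a generic network, driven by the same real controls $s_1,\dots,s_m$:
$$v^i_t=W^{(t)}u^i_{t-1}+\beta^i_t+as_t,\qquad u^i_t=\tanh v^i_t\qquad(i=1,\dots,N).\tag{1}$$
Here $W^{(t)}\in\{W_1,\dots,W_k\}$, and the vectors $\beta_t^i$ are arbitrary. The control $s_t$ is a change of the first coordinate of the $t$-th label. Put $m_0=2nN+2$.

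**Lemma 6** *Assume the initial states are fixed, $u_1^1,\dots,u_1^N$ are pairwise distinct, and $m\ge m_0$. Then $s\mapsto(u^i_m)_i$ has rank $nN$ on an open dense subset of $\mathbb R^m$.*

**Proof** Note that the distinctness does not depend on $s_1$. Number the neurons such that $|a_1|$ is largest. If $v\ne v'$, then the first coordinate of
$$W^{(t)}\big(\tanh(v+as)-\tanh(v'+as)\big)+\beta$$
does not vanish identically in $s$. Indeed, for $s\to\infty$ it tends to $\beta_1$, and every $l$ with $v_l\neq v_l'$ contributes a term asymptotic to a nonzero multiple of $e^{-2|a_l|s}$. These rates are distinct. By induction and analyticity, for each $t\ge2$ the first coordinates of $v^1_t,\dots,v_t^N$ are pairwise distinct on an open dense set of controls.

Let $T_t\subset\mathbb R^{nN}$ be the image of the derivative of $(v_t^i)_i$ with respect to the controls. Write $\mathbf a=(a,\dots,a)$, let $\mathbf W_t$ act by $W^{(t)}$ on every copy, and let $\mathbf D_t$ be the diagonal matrix with entries $\cosh^{-2}v^i_{t,l}$. Then
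$$T_{t+1}=\mathbf W_{t+1}\mathbf D_tT_t+\mathbb R\mathbf a .$$
Thus $T_t$ depends only on $s_1,\dots,s_{t-1}$. Its maximal dimension $r_t$ is attained on an open dense set and is nondecreasing in $t$. It suffices to show that $r_{t+2}=r_t$ with $t\ge2$ implies $r_t=nN$.

Fix $s_1,\dots,s_{t-1}$ such that $\dim T_t=r_t$ and the vectors $v^i=v^i_t-as_t$ have distinct first coordinates. For all $s=s_t$ and $s'=s_{t+1}$, comparing dimensions gives $\mathbf a\in\mathbf W_{t+2}\mathbf D_{t+1}\mathbf W_{t+1}\mathbf D_tT_t$. Write $W=W^{(t+1)}$, $c=(W^{(t+2)})^{-1}a$ and $\psi^i(s)=W\tanh(v^i+as)+\beta^i_{t+1}$. Every $p$ orthogonal to $T_t$ then satisfies
$$\sum_{i,l,j}p^i_l\cosh^2(v^i_l+a_ls)\,(W^{-1})_{lj}\cosh^2(\psi^i_j(s)+a_js')\,c_j=0 .$$
Multiply by $e^{-2a_1s'}$ and let $a_1s'\to\infty$. Since $c_1\ne0$, we obtain
$$\sum_i e^{2\psi^i_1(s)}q_i(s)=0,\qquad q_i(s)=\sum_lp^i_l(W^{-1})_{l1}\cosh^2(v^i_l+a_ls).$$
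This identity extends to complex $s$ outside a discrete set. At $s=(\pi\sqrt{-1}/2-v^i_1)/a_1$ the function $\psi_1^i$ has a pole. All $\psi_1^{i'}$ with $i'\neq i$ are holomorphic there, because $v_1^{i'}\ne v_1^i$ and the poles caused by neurons $l\neq1$ lie farther from the real axis. Hence $e^{2\psi^i_1}q_i$ has a removable singularity, whereas $e^{2\psi^i_1}$ has an essential one. The entire function $q_i$ must therefore vanish. The functions $\cosh^2(v_l^i+a_ls)$ are linearly independent, so $p^i=0$ for all $i$. □

We also need full rank when the final states are prescribed.

**Lemma 7** *Assume $m=nNm_0$, and final states $p^1,\dots,p^N$ are given. Assume $Q$ is an open box of controls for which (1) can be solved backwards from $u_m^i=p^i$, with pairwise distinct states at all times. Then there is $s\in Q$ such that, with the initial states obtained for $s$ held fixed, the map from controls to final states has rank $nN$ at $s$.*

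**Proof** Divide the time interval into $nN$ segments of length $m_0$. Let $\Psi_j$ map the controls of the last $j$ segments to the tuple of states before these segments, computed backwards. Its maximal rank $r_j$ on $Q$ is nondecreasing in $j$.

Assume $r_{j+1}=r_j$. Write the argument of $\Psi_{j+1}$ as $(s',s'')$, where $s''$ is the argument of $\Psi_j$. Choose a point at which $\Psi_j$ has rank $r_j$, and let $u$ be the value of $\Psi_{j+1}$ there. Near this point $\Psi_{j+1}$ has constant rank $r_j$, which is attained by the derivative in $s''$ alone. The rank theorem and the implicit function theorem give a smooth function $s''(s')$ with $\Psi_{j+1}(s',s''(s'))=u$. The controls $s'$ thus lead from $u$ to $\Psi_j(s''(s'))$. This map has rank at most $r_j$ on an open set, so $r_j=nN$ by Lemma 6.

Hence $\Psi_{nN}$ has rank $nN$ at some $s\in Q$. Let $G(s,u)$ denote the tuple of final states. Differentiating $G(s,\Psi_{nN}(s))=p$ gives $\partial_sG=-\partial_uG\cdot D\Psi_{nN}$, and $\partial_uG$ is invertible. □

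## 4. Learnable networks have few steep points

We first show that the output function cannot hide differences between states.

**Lemma 8** *Assume $\mathcal H(E)$ is learnable, $\theta$ is generic, and $c>0$. Then there are $N$ and a neighborhood $O$ of $\theta$ for which the following is impossible: there exist $\theta_i\in E\cap O$, $z_i\in U$ and $u_i,u_i'\in\bar U$ with $|u_i-u_i'|\ge c$ for $i\le N$, such that every tuple in $\prod_i\{u_i,u_i'\}$ is a limit of tuples $(F_{\theta_i,\tau}(z_i))_i$.*

**Proof** Let $u\ne u'$. By Lemma 6 for two copies, the pairs $(F_{\theta,\omega}(u),F_{\theta,\omega}(u'))$, where $\omega$ ranges over marked trees, cover an open set. As $g$ is analytic and not constant, some $\omega$ gives different outputs. On a neighborhood of $(\theta,u,u')$ these outputs stay on opposite sides of a threshold, at a distance greater than some $\gamma>0$.

Finitely many such neighborhoods, say $\nu$, cover the compact set of pairs with $|u-u'|\ge c$. They provide $O$ and a common $\gamma$. Choose $q$ such that no $q$ inputs are $\gamma$-shattered, and put $N=\nu2^q$. In the situation described, $2^q$ of the indices share the same $\omega$ and threshold. Name them by the bit strings of length $q$. For $j\le q$ choose $\tau_j$ which brings each of these copies close to $u_i$ or to $u_i'$, according to its $j$-th bit. Substituting $\tau_1,\dots,\tau_q$ for the mark of $\omega$ gives $q$ inputs which are $\gamma$-shattered, a contradiction. □

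Given $c>0$ and $M\ge1$, call a point $p$ *$\eta$-steep* for a word $w$ if some $q$ satisfies
$$|q-p|\le\eta^M\quad\text{and}\quad|w(q)-w(p)|\ge c .$$

**Lemma 9** *Assume $\theta$ is generic and $\mathcal H(\{\theta\})$ is learnable. For every $c>0$ there are $N$, $M\geq 1$ and $\eta_0>0$ such that the following holds for all words $w$, all $z\in\mathcal A$ and all $\eta<\eta_0$. The ball $B(z,\eta_0)$ does not contain $N$ points which are $\eta$-steep for $w$ and have mutual distances at least $\eta$. In particular, its $\eta$-steep points are covered by $N$ balls of radius $\eta$.*

**Proof** Take $N$ from Lemma 8 and $m$ from Lemma 7. Write $z\in\mathcal A$ as the image of a point of $\mathcal A$ under a word $w_0$ of length $m$. Let $w_s$ be this word modified by controls $s$. For $(s,p)$ near $(0,z)$, the point $w_s^{-1}(p)$ is defined, analytic in $(s,p)$, and lies in $U$. Within this region choose a closed ball $P\subset U$ around $z$ and a closed box $Q$ with nonempty interior, such that all controls near $Q$ keep the labels in $X$.

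For $p\in P^N$ and $s\in Q$, let $J(p,s)$ be the derivative of $s'\mapsto(w_{s'}(w_s^{-1}(p^i)))_i$ at $s'=s$. The function
$$I(p)=\int_Q\det\big(J(p,s)J(p,s)^{\top}\big)\,ds$$
is analytic near $P^N$. Steps are injective, so Lemma 7 shows that $I(p)>0$ whenever the $p^i$ are distinct. The Łojasiewicz inequality [7, Theorem 6.4] states that an analytic function on a compact semianalytic set dominates, in modulus, a positive multiple of a power of any analytic function which vanishes on its zeros. We apply it to $I$ and $\prod_{i<j}|p^i-p^j|^2$. Since $J$ is bounded, there is $M'$ such that for small $\eta$ and mutual distances at least $\eta$, some $s\in Q$ makes all $nN$ singular values of $J(p,s)$ at least $\eta^{M'}$.

The second derivatives are bounded. By the quantitative inverse function theorem, controls within $O(\eta^{M'})$ of $s$ therefore lead from the contexts $z_i=w_s^{-1}(p^i)$ to every tuple $(q^i)$ with $|q^i-p^i|\le\eta^M$, where $M=2M'+1$. If all $p^i$ were $\eta$-steep for $w$, with partners $q^i$, then words would lead from $(z_i)$ to every tuple in $\prod_i\{w(p^i),w(q^i)\}$. This contradicts Lemma 8.

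The interiors of finitely many balls $P$ cover $\mathcal A$. Take the largest of their exponents $M$ and a sufficiently small $\eta_0$. □

## 5. Learnable networks do not amplify small differences

We begin with exponential amplification. Assume $\theta$ is generic and $\lambda_{\max}>0$.

For a continuous subadditive sequence over a continuous map of a compact metric space, the growth rate of the maximum is the supremum of the growth rates for the ergodic measures [22]. We apply this to $\log\|DF_{0,T}(z)\|$ on the space of sequences of steps and initial states, and pass to the natural extension. This gives an ergodic measure on two-sided orbits $(\sigma_j,z_j)$, with $z_j\in\mathcal A$, whose top Lyapunov exponent is positive.

Fix a typical orbit. By Poincaré recurrence, $z_0$ is a limit point of the sequence $z_{-T}$. Put $\Phi(j,i)=DF_{i,j}(z_i)$ for $i\le j$, and $\Phi(i,j)=\Phi(j,i)^{-1}$. Let $P_i$ be the invariant projection onto the Oseledets spaces of the positive exponents along the others, and let $\lambda>0$ be smaller than all positive exponents. The multiplicative ergodic theorem with tempered constants [5] gives for every $\epsilon>0$ a constant $K_\epsilon$ with
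$$\|\Phi(j,i)(I-P_i)\|\le K_\epsilon e^{\epsilon|i|+\epsilon(j-i)}\ \ (i\le j),\qquad \|\Phi(j,i)P_i\|\le K_\epsilon e^{\epsilon|i|-\lambda(i-j)}\ \ (j\le i).\tag{2}$$
Define $\Gamma(j,i)=\Phi(j,i)(I-P_i)$ for $i\le j$ and $\Gamma(j,i)=-\Phi(j,i)P_i$ for $j<i$. The remainder
$$R_i(e)=\sigma_i(z_{i-1}+e)-z_i-\Phi(i,i-1)e$$
satisfies $R_i(0)=0$ and $|R_i(e)-R_i(e')|\le C\max(|e|,|e'|)\,|e-e'|$. Since $\Gamma(j,i)-\Phi(j,j-1)\Gamma(j-1,i)$ is the identity for $i=j$ and zero otherwise, $z_j+e_j$ is an orbit on $[-T,0]$ whenever
$$e_j=\ell_j+\sum_{i=-T+1}^0\Gamma(j,i)R_i(e_{i-1})\tag{3}$$
and $\ell_j=\Phi(j,j-1)\ell_{j-1}$.

**Lemma 10** *There are $r,K>0$ such that the following holds for every $\kappa>0$ and all sufficiently large $T$. Assume $z_j+e_j$ is an orbit on $[-T,0]$ with $|e_j|\le e^{-\kappa T/2}$. Then for every $\xi$ in the image of $P_0$ with $|\xi|\le r$ there is an orbit $z_j+e_j+h_j(\xi)$ with $P_0h_0(\xi)=\xi$. Moreover $h(0)=0$, and $h_{-T}$ is Lipschitz continuous in $\xi$ with parameter $2Ke^{-\lambda T/2}$.*

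**Proof** It suffices to solve
$$h_j=\Phi(j,0)\xi+\sum_{i=-T+1}^0\Gamma(j,i)\big(R_i(e_{i-1}+h_{i-1})-R_i(e_{i-1})\big).$$
Use the norm $\|h\|=\max_j|h_j|e^{-\lambda j/2}$. The first term has norm at most $K|\xi|$, where $K=K_{\lambda/4}$. For $\epsilon\le\lambda/4$, (2) shows that
$$K'_\epsilon=\sup_{j\le0}\sum_{i\le0}\|\Gamma(j,i)\|e^{-\epsilon|i|}e^{\lambda(i-j)/2}$$
is finite. On the ball $\|h\|\le2Kr$ the right-hand side of the equation has Lipschitz constant at most
$$C\big(K'_\epsilon e^{\epsilon T-\kappa T/2}+2KrK'_{\lambda/4}\big).$$
Choose $r$ with $2CKrK'_{\lambda/4}\le1/4$, and put $\epsilon=\min(\kappa/8,\lambda/4)$. For large $T$ we obtain a contraction of the ball with parameter $1/2$. Its fixed point has the stated properties. □

By the *bias line* of $\theta$ we mean the line through $\theta$ on which only $b_1$ varies.

**Lemma 11** *Assume $\mathcal H(E)$ is learnable and $\theta\in E$ is generic. Assume that $\lambda_{\rm vol}<0$, or that points of $E$ on the bias line accumulate at $\theta$. Then $\lambda_{\max}\le0$.*

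**Proof** Assume $\lambda_{\max}>0$ and use the orbit fixed above.

*Case 1: some exponent is not positive.* Put $c=r/\|P_0\|$ and take $N,M$ from Lemma 9. Put $\kappa=\lambda/(8M)$, $\eta=e^{-\kappa T}$ and $\epsilon=\kappa/8$. By (2), $\|\Gamma(j,i)\|\le K_\epsilon\eta^{-1/4}$ for $i,j\in[-T,0]$.

Choose a unit vector $\zeta$ in the kernel of $P_{-T}$. For $\nu=1,\dots,N$ consider (3) with $\ell_j=\nu\eta\,\Gamma(j,-T)\zeta$. If all $|e_j|\le\eta^{1/2}$, the right-hand side has norm at most $K_\epsilon(N+CT)\eta^{3/4}$, which is below $\eta^{1/2}$ for large $T$. Brouwer's theorem gives a solution $e^\nu$, and $(I-P_{-T})e^\nu_{-T}=\nu\eta\zeta$.

The $N$ points $z_{-T}+e^\nu_{-T}$ thus have mutual distances at least $\eta^{5/4}/K_\epsilon\ge\eta^2$. Lemma 10 with $|\xi|=r$ gives each of them a partner at distance at most $2Kre^{-\lambda T/2}\le\eta^{2M}$, whose image under $F_{-T,0}$ differs by at least $c$. So all $N$ points are $\eta^2$-steep, contradicting Lemma 9.

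*Case 2: all exponents are positive.* Their sum is at most $\lambda_{\rm vol}$, so $E$ accumulates at $\theta$ on the bias line. Now $P_0=I$. By Lemma 10 with $e=0$, the inverse of $F_{-T,0}$ is defined on the closed ball $\bar B$ of radius $r$ around $z_0$, and its Lipschitz constant tends to zero. By recurrence, for a suitable $T$ it maps $\bar B$ into $B(z_0,r/2)$ with Lipschitz constant at most $1/4$.

Approximate $F_{-T,0}$ by a marked tree $\tau$. For all $\theta'$ near $\theta$ on the bias line, $F_{\theta',\tau}^{-1}$ is a contraction of $\bar B$ into $B(z_0,r/2)$. Its fixed point $p(\theta')$ determines a periodic orbit.

A given point $p\in U$ occurs at a given phase of this orbit for only finitely many $\theta'$ near $\theta$. Indeed, let $\tau'$ be the corresponding cyclic shift of $\tau$. The first coordinate of $F_{\theta',\tau'}(p)$ is analytic in $b_1$ and tends to $1\ne p_1$ as $b_1\to\infty$. Take $N$ and $O$ from Lemma 8 for $c=r/2$. We can therefore choose $\theta_1,\dots,\theta_N\in E\cap O$ on the bias line whose periodic orbits are pairwise distinct at every phase.

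Apply Lemma 7 along these periodic orbits, with a box of small controls which keep the labels in $X$. We obtain contexts $z_i'\in U$ from which marked trees lead to every tuple near $(p(\theta_i))_i$. Fix $u'$ on the boundary of $\bar B$. Its iterated preimages under $F_{\theta_i,\tau}$ converge to $p(\theta_i)$. By appending sufficiently many copies of $\tau$ we thus reach every tuple in $\prod_i\{p(\theta_i),u'\}$. This contradicts Lemma 8. □

Amplification which is slower than exponential need not be visible to any invariant measure. We treat it directly. Contraction of volume yields a direction in which the state is almost collapsed, and a steep point extends in this direction to a whole curve of steep points.

**Lemma 12** *Assume $\theta$ is generic, $\mathcal H(\{\theta\})$ is learnable, $\lambda_{\max}\le0$ and $\lambda_{\rm vol}<0$. Then the words are equicontinuous on $\mathcal A$.*

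**Proof** Otherwise there are $c>0$ and a sequence of words $w$ and points $z,z'\in\mathcal A$ such that $\rho=|z-z'|\to0$, while some coordinate of $w$ differs by at least $5c$ at $z$ and $z'$. After discarding an initial part of $w$, we may assume that the orbits satisfy $|z_t-z'_t|\ge\rho$ at all times. All asymptotic statements refer to this sequence.

Put $R=\lceil\log(1/\rho)\rceil$. Since $\lambda_{\max}\le0$, words of length $O(R)$ have first derivatives bounded by $\rho^{-o(1)}$ on $\bar U$. By the chain rule the same holds for their second derivatives. In particular, the length of $w$ divided by $R$ tends to infinity.

*Step 1: choice of a rank.* Pass to a subsequence such that
$$\chi_r(i,j)=\lim\frac{\log\|\wedge^rDF_{iR,jR}(z_{iR})\|}{\log\rho}\ \ge 0$$
exists for all integers $0\le i<j$ and $1\le r\le n$. Here $\wedge^r$ is the exterior power; its norm is the product of the $r$ largest singular values. Taylor's formula gives
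$$\rho\le|z_{jR}-z_{jR}'|\le\|DF_{iR,jR}(z_{iR})\|\,\rho^{1-o(1)}+\rho^{2-o(1)},$$
so $\chi_1=0$. On the other hand $\chi_n(i,j)\ge|\lambda_{\rm vol}|(j-i)$. The property that $\inf_i\chi_r(i,i+Q)=0$ for every $Q$ therefore holds for $r=1$ and fails for $r=n$. For $n=1$ this is already a contradiction. Otherwise choose $r<n$ such that it holds for $r$ and fails for $r+1$. Then there are $Q_0$ and $\kappa_0>0$ with $\chi_{r+1}(i,i+Q_0)\ge\kappa_0$ for all $i$.

Take $N,M$ from Lemma 9 for $c$. Put $\kappa=\min(\kappa_0,1/(6M))$. Choose an integer $h$ with $(h-1)\kappa/2\ge M(M+1)$, and then $i$ with $\chi_r(i,i+hQ_0)<\kappa/2$. Put
$$G=F_{iR,(i+hQ_0)R},\qquad z_*=z_{iR},\qquad \mathcal B=B(z_*,\rho^\kappa).$$
Let $w^-$ and $w^+$ be the remaining parts of $w$ at the beginning and at the end of $G$, and let $\varphi^-,\varphi^+$ be their chosen coordinates. Thus $\varphi^-=\varphi^+\circ G$.

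*Step 2: curves on which $G$ is almost constant.* During $G$, orbits starting in $\mathcal B$ stay within $\rho^{\kappa-o(1)}$ of the orbit of $z_*$. Along them, the $(r+1)$-st exterior power of the derivative of each of the $h$ blocks of length $Q_0R$ has norm at most $\rho^{\kappa/2}$. Hence
$$\|\wedge^{r+1}DG\|\le\rho^{h\kappa/2}\quad\text{on }\mathcal B.$$
Use the singular value decomposition of $DG(z_*)$ to choose orthonormal coordinates $(u,v)\in\mathbb R^r\times\mathbb R^{n-r}$ centered at $z_*$, and to write $G=(G_1,G_2)$ with $DG_1(0)=(S,0)$. By the choice of $i$, all singular values of $S$ and also $|\det S|$ are at least $\rho^{\kappa/2}$. The map
$$H(u,v)=\big(S^{-1}(G_1(u,v)-G_1(0)),\,v\big)$$
satisfies $\|DH-I\|\le\rho^{\kappa/2-o(1)}$ on $\mathcal B$. It therefore distorts distances by a factor $1+o(1)$, and its image contains $B(0,\rho^\kappa/2)$.

For $|q-z_*|\le3\rho^{1/2}$ define
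$$\gamma_q(s)=H^{-1}\big(H(q)+(0,\dots,0,s)\big),\qquad0\le s\le\rho^\kappa/4 .$$
Then $G_1$ is constant on $\gamma_q$. The first $r$ rows of $D(G\circ H^{-1})$ are $(S,0)$. So each entry of its lower right block, multiplied by $\det S$, is a minor of order $r+1$. It follows that
$$|G(\gamma_q(s))-G(q)|\le\rho^{(h-1)\kappa/2}\le\rho^{M(M+1)}.\tag{4}$$

*Step 3: two suitable starting points.* The $\rho$-steep points of $w^-$ in $\mathcal B$ are covered by $N$ balls of radius $\rho$. Some sphere around $z_*$ with radius between $\rho^{1/2}$ and $2\rho^{1/2}$ avoids them. It encloses $z_{iR}$ and $z'_{iR}$. Since $w^-$ is an open map, $\varphi^-$ attains its extreme values over the enclosed ball on the sphere. So the sphere contains $p,p'$ with $\varphi^-(p')-\varphi^-(p)\ge5c$.

The $\rho^{M+1}$-steep points of $w^+$ in $G(\mathcal B)$ are covered by $N$ balls of radius $\rho^{M+1}$. Their projections cannot cover $G_1(B(p,\rho^M))$, which contains a ball of radius $\rho^{M+\kappa/2}/2$ in $\mathbb R^r$. Choose $q\in B(p,\rho^M)$ such that $G(q)$ is not $\rho^{M+1}$-steep for $w^+$, and choose $q'\in B(p',\rho^M)$ in the same way. As $p$ and $p'$ are not $\rho$-steep for $w^-$, we have $\varphi^-(q')-\varphi^-(q)\ge3c$.

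*Step 4: a curve of steep points.* By (4) and the choice of $q,q'$,
$$\varphi^-(\gamma_{q'}(s))-\varphi^-(\gamma_q(s))\ge c\quad\text{for all } s.$$
At the same time $|\gamma_{q'}(s)-\gamma_q(s)|\le2|q-q'|\le\rho^{1/3}\le\rho^{2\kappa M}$. Every point of $\gamma_q$ is thus $\rho^{2\kappa}$-steep for $w^-$. This curve has diameter at least $\rho^\kappa/8$ and cannot be covered by $N$ balls of radius $\rho^{2\kappa}$. This contradicts Lemma 9. □

## 6. Networks which do not amplify differences forget them

An equicontinuous system can still remember forever, as a rotation does. It might do so only along exceptional input sequences, about which Lemma 6 says nothing. We need a statement which holds along every input sequence.

Ax's theorem [4] states the following. If analytic functions $y_1,\dots,y_q$ of one variable, $q\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.

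**Lemma 13** *Assume $\theta$ is generic, $\sigma_1,\sigma_2,\dots$ are arbitrary steps, and $u_0$ is a non-constant analytic arc in $\mathbb R^n$. Put $u_t=\sigma_t\circ u_{t-1}$. Then there is $T$ such that the coordinate functions of all $u_t$ with $t>T$ are algebraically independent over $\mathbb C$.*

**Proof** Write $u_t=\tanh v_t=1-2/(1+e^{2v_t})$ with $v_t=W^{(t)}u_{t-1}+\beta_t$. Let $L_t$ be the $\mathbb Q$-span of the coordinates of $v_1,\dots,v_t$ modulo constants. Let $K_t$ be the field generated over $\mathbb C$ by the coordinates of $v_1,u_1,\dots,v_t,u_t$. The coordinates of $v_{t+1}$ lie in $K_t$, and a rational linear relation between exponents gives an algebraic relation between their exponentials. Hence
$$\operatorname{trdeg}K_t-\dim L_t$$
is nonincreasing. It is nonnegative by Ax's theorem, so it is constant for $t\ge T_0$, for some $T_0\geq 1$.

We claim that $\dim L_t$ is unbounded. Otherwise the spans $L^{(T)}$ of the coordinates of all $v_t$ with $t\ge T$ have finite dimension, and $L^{(T)}=L^{(T+1)}$ for some $T$. This space is not zero, because steps are injective. Choose a basis $y_1,\dots,y_q$ among the coordinates of the $2v_t$ with $t>T$. The coordinates of all $u_t$ with $t\ge T$ are algebraic over $\mathbb C(e^{y_1},\dots,e^{y_q})$, and each $y_j$ is an affine function of them. This contradicts Ax's theorem.

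So $L_t\ne L_{t-1}$ for some $t>T_0$. We show that for any such $t$ we have $\dim L_{t+1}=\dim L_t+n$. Choose a basis $y_1,\dots,y_q$ of $L_t$ modulo $L_{t-1}$ in which each $2v_{t,l}$ has an integer coefficient vector $m_l$. With $Z_j=e^{y_j}$ we have
$$e^{2v_{t,l}}=\kappa_lZ^{m_l},$$
where $\kappa_l\neq0$ is algebraic over $K_{t-1}$. Since $t>T_0$, the $Z_j$ are algebraically independent over $K_{t-1}$.

Assume $\mu^\top v_{t+1}\in L_t$ for some nonzero $\mu\in\mathbb Q^n$. Put $c=(W^{(t+1)})^\top\mu$. The functions representing $L_t$ lie in $K_{t-1}$, so
$$\sum_l\frac{c_l}{1+\kappa_lZ^{m_l}}$$
is constant as a rational function of $Z$. Substitute $Z_j=\zeta^{\nu_j}$, with an integer vector $\nu$ which is not orthogonal to any nonzero $m_l$. Comparing the values at $\zeta=0$ and $\zeta=\infty$ gives $\sum_{l:\,m_l\ne0}\pm c_l=0$. This is a nontrivial rational linear relation between the entries of $W^{(t+1)}$, contrary to genericity.

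By induction, every later step increases $\dim L_t$, and hence $\operatorname{trdeg}K_t$, by $n$. Since $K_{t+1}=K_t(u_{t+1})$, the lemma follows. □

For a fixed sequence of steps and an initial state $u$ with orbit $u_t$, let $D_t(u)$ be the diagonal matrix with entries $1-u_{t,l}^2$.

**Corollary 14** *Assume $\theta$ is generic, a sequence of steps is fixed, and $Z\subset\mathbb R^n$ is uncountable. Then there is $T$ such that no nonzero real polynomial in the diagonal entries of the matrices $D_t(u)$, $t>T$, vanishes for all $u\in Z$.*

**Proof** Consider the common zeros of all analytic functions on $\mathbb R^n$ which vanish on $Z$. On a compact cube finitely many of these functions suffice, since the analytic functions on the cube form a Noetherian ring [12]. The zero set is uncountable, so by curve selection [7] it contains a non-constant analytic arc. Apply Lemma 13 to this arc. □

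**Lemma 15** *Assume $\theta$ is generic and the words are equicontinuous on $\mathcal A$. Then $\theta$ forgets on $\alpha X$ for every $\alpha\in(0,1)$.*

**Proof** Put $\Delta(u,u')=\sup_w|w(u)-w(u')|$, including the empty word. This is a continuous metric on $\mathcal A$, and no step increases it. Assume $\theta$ does not forget on $\alpha X$.

*Step 1: a continuum on which distances are preserved.* By compactness there are steps $\sigma_t$, $t\le0$, with labels in $\alpha X$, such that the diameter of $F_{-T,0}(\bar U)$ does not tend to zero. The sets $\mathcal M_t=\bigcap_TF_{t-T,t}(\bar U)$ are compact connected subsets of $\mathcal A$, and $\sigma_t(\mathcal M_{t-1})=\mathcal M_t$. Their $\Delta$-diameters are at least that of $\mathcal M_0$, which is positive.

Choose times $i_\nu<j_\nu\le0$ with $j_\nu-i_\nu\to\infty$ such that $\mathcal M_{i_\nu}$ and $\mathcal M_{j_\nu}$ have the same Hausdorff limit $\mathcal M$. This limit is connected and has more than one point. After passing to a subsequence, $F_{i_\nu,j_\nu}$ converges uniformly on $\mathcal A$, and $\sigma_{i_\nu+t}$ converges to a step $\sigma_t^*$ for every $t\ge1$.

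The limit map sends $\mathcal M$ onto itself and does not increase $\Delta$. Such a map of a compact metric space is an isometry [11]. Distances cannot increase at any intermediate step, so the orbits under $\sigma_1^*,\sigma_2^*,\dots$ satisfy
$$\Delta(u_t,u_t')=\Delta(u,u')\qquad\text{for all }u,u'\in\mathcal M,\ t\ge0.\tag{5}$$
From now on we use these steps.

*Step 2: a point which can be steered.* Let $C_{T,T'}(u)$ be the derivative of $u_{T'}$ with respect to the controls at times $T<t\le T'$. Its columns are
$$D_{T'}W^{(T')}\cdots D_{t+1}W^{(t+1)}D_t\,a .$$
Regard the $D_t$ as free invertible diagonal matrices and choose them from last to first. Each column then ranges over the complement of $n$ hyperplanes. So the matrices obtained in this way are dense in $\mathbb R^{n\times(T'-T)}$. In particular, $\det C_{T,T+n}$ is a nonzero polynomial in the entries of the $D_t$.

There is $u\in\mathcal M$ such that, for every $T$, the matrix $C_{T,T'}(u)$ has rank $n$ for some $T'$, and hence for all larger $T'$. Otherwise there would be a $T_1$ and uncountably many $u\in\mathcal M$ with $\det C_{T,T+n}(u)=0$ for all $T\ge T_1$, contradicting Corollary 14. Fix such a point $u$.

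*Step 3: a pair which can be steered.* The values of $\Delta$ at its local maxima on $\mathcal A\times\mathcal A$ form a countable set, since each is the supremum over a member of a countable base. On the connected set $\mathcal M$, the function $\Delta(u,\cdot)$ takes a whole interval of values. So the set $Z$ of those $u'\in\mathcal M$ for which $\Delta(u,u')$ is not the value of a local maximum is uncountable.

Take $T$ from Corollary 14 for $Z$, and $T'\ge T+2n$ such that $C_{T,T'}(u)$ has rank $n$. By the density in Step 2, some minor of order $2n$ of
$$\begin{pmatrix}C_{T,T'}(u)\\ C_{T,T'}(u')\end{pmatrix}$$
is a nonzero polynomial in the entries of the $D_t(u')$. It is therefore nonzero at some $u'\in Z$. Small controls keep the labels in $X$, since $\alpha<1$. They lead from $(u_T,u_T')$ to every pair in a neighborhood of $(u_{T'},u'_{T'})$. On this neighborhood, (5) gives
$$\Delta\le\Delta(u_T,u'_T)=\Delta(u_{T'},u'_{T'}).$$
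So $\Delta(u,u')$ is the value of a local maximum, contradicting $u'\in Z$. □

## 7. Learnability

We first obtain a statement about a single network.

**Theorem 16** *Assume $\theta$ is generic and $|\det W_l|<1$ for all $l$. If $\mathcal H(\{\theta\})$ is learnable, then $\theta$ forgets on $\alpha X$ for every $\alpha\in(0,1)$. Conversely, if $\theta$ forgets, then $\mathcal H(\{\theta\})$ is learnable.*

**Proof** The slope of tanh is at most one, so $\lambda_{\rm vol}<0$. Apply Lemmas 11, 12 and 15. For the converse, the maps $F_{\theta,\tau}$ of depth at least $L$ vary by at most $\delta_L$, and those of smaller depth are uniformly Lipschitz continuous in $z$. The class is thus totally bounded in the maximum norm, and hence learnable. □

For example, take $k=1$, $n=2$, $b=0$ and generic weights such that $W_1$ has eigenvalues close to $1.01$ and $0.5$. The fixed point at the origin gives $\lambda_{\max}>0$. By Lemma 11, the two parameters of the initial state already produce infinite fat-shattering dimension at some scale, however small the input weights are.

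To remove the condition on the determinants, we show that the borderline case is rare.

**Lemma 17** *The generic weights with $\lambda_{\rm vol}=0$ form a null set.*

**Proof** The suprema defining $\lambda_{\rm vol}$ can be taken over marked trees, so they are lower semicontinuous in $\theta$, and the set is Borel. It suffices to treat the part on which the signs $\epsilon_l$ of the numbers $(W_l^{-1}a)_1$ are fixed. Let $e_1$ be the first unit vector. For $s>0$ define $\theta_s$ by the replacements
$$a\mapsto(1+ks)a,\qquad W_l\mapsto W_l+s\epsilon_l\,ae_1^\top .$$
Given a computation of $\theta$, replace the first coordinate $x_1$ of each label by
$$\Big(x_1-s\sum_l\epsilon_l\,e_1^\top u_l\Big)\Big/(1+ks)\in[-1,1],$$
where $u_l$ are the states of the children. With these labels $\theta_s$ produces exactly the same states. The determinant of $W_l$ is multiplied by $1+s|(W_l^{-1}a)_1|>1$. Hence $\lambda_{\rm vol}(\theta)=0$ implies $\lambda_{\rm vol}(\theta_s)>0$.

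Use as linear coordinates $a$, the matrices $W_l-\epsilon_lae_1^\top/k$, and the remaining weights. In these coordinates the replacement only rescales $a$. Our set therefore meets each ray in $a$ at most once, and it is null by Fubini's theorem. □

**Theorem 18** *Assume $k,n,d\ge1$ and $E$ is any set of weights. If $\mathcal H(E)$ is learnable, then the networks in $E$ which do not forget form a set of Lebesgue measure zero.*

**Proof** Inputs which are $\gamma$-shattered using the closure of $E$ are $\gamma/2$-shattered using $E$. So we may assume that $E$ is closed. We remove four null sets.

1. The weights which are not generic.
2. The generic weights with $\lambda_{\rm vol}=0$.
3. The points of $E$ which are isolated in $E$ on their bias line. They form a Borel set which is countable on every such line.
4. The weights which forget on $\alpha X$ for every $\alpha\in(0,1)$, but not on $X$. Scaling the labels is equivalent to scaling $A$, so this Borel set meets each ray in $A$ at most once.

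For every remaining $\theta\in E$, Lemma 11 gives $\lambda_{\max}\le0$. Then $\lambda_{\rm vol}\le0$, and hence $\lambda_{\rm vol}<0$. By Lemmas 12 and 15, $\theta$ forgets on all $\alpha X$, and therefore on $X$. □

For sequences this determines the learnable part of the weight space.

**Theorem 19** *Assume $k=1$. If $E$ is compact and every network in $E$ forgets, then $\mathcal H(E)$ is learnable. A set of weights can be covered, up to a null set, by countably many sets $E_j$ with learnable $\mathcal H(E_j)$ if and only if almost every network in it forgets.*

**Proof** For $k=1$ the function $\delta_L$ is a maximum over $X^L\times\bar U^2$. It is continuous in $\theta$ and nonincreasing in $L$. By Dini's theorem it tends to zero uniformly on $E$. Considering the last $L$ steps gives, for every sequence $\tau$,
$$|F_{\theta,\tau}(z)-F_{\theta',\tau}(z')|\le\delta_L(\theta)+C_L\big(|\theta-\theta'|+|z-z'|\big),$$
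where $C_L$ depends only on $L$ and $E$. So $\mathcal H(E)$ is totally bounded and hence learnable. This is the truncation argument of [15, 16].

The forgetting networks form a Borel set, which is a countable union of compact sets up to a null set. This proves one direction of the second statement. The other direction is Theorem 18. □

For trees, forgetting restricts a network to the models which small weights already provide [16, Theorem 12]. Let $T_L(t)$ be the tree obtained from $t$ by replacing all subtrees at depth $L$ by the empty tree. Say that a network *implements* a function $h$ on trees with finitely many real values if $\sup_t|g(\tilde f_y(t))-h(t)|$ is less than half the smallest distance between these values. The labels may be restricted to a subset of $X$, such as a finite alphabet.

**Corollary 20** *Assume $\mathcal H(E)$ is learnable. Then for almost every $\theta\in E$, every function $h$ which $\theta$ implements satisfies $h=h\circ T_L$ for some $L$.*

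**Proof** If $\theta$ forgets and $L$ is large, replacing one subtree at depth $L$ changes the output too little to change the value of $h$. We pass from $t$ to $T_L(t)$ by finitely many such replacements. □

The usual bound on the size of the weights turns out to be exact for sequences.

**Corollary 21** *Assume $k=1$. Let $E$ consist of all weights with $|(W_1)_{ij}|\le B$ and with the entries of $A$ and $b$ bounded in modulus by a positive constant. Then $\mathcal H(E)$ is learnable if and only if $B\le1/n$.*

**Proof** If $B\le1/n$, one step reduces a distance $\delta$ in the maximum norm to at most $2\tanh(\delta/2)$. So all networks in $E$ forget, and Theorem 19 applies. If $B>B'>1/n$, choose $u\in(0,1)$ with $\tanh(nB'u)>u$. When all entries of $W_1$ lie in $(B',B)$ and $A,b$ are small, both $[u,1]^n$ and $[-1,-u]^n$ are invariant. This is an open set of networks which do not forget, and Theorem 18 applies. □

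For the logistic function the threshold is $4/n$, the constant of [16]. The constant $2/n$ stated there for tanh is based on a slope of $1/2$; the maximal slope of tanh is $1$.

The two main assumptions of Theorem 18 cannot be omitted. Take $k=n=1$, a monotone $g$, a recursive weight near $2$, and small $A$ and $b$. These networks are bistable and do not forget. If the context is fixed at $1$, the state stays in a region where the transition is a contraction, and the class is learnable. If the context is free but only one label is allowed, every output is monotone in the length of the sequence, and the class is learnable again.

## 8. Conclusions

For sigmoidal networks with real labels and a trainable context, forgetting is necessary for distribution-free generalization, up to a null set of weights. No restriction of the weights can retain a positive volume of networks with lasting memory and still guarantee uniform convergence on inputs of unlimited size. This holds for every width and with a single input. For sequences, the Markovian bias described in [15, 16], extended from contractions to all networks with the echo state property, thus exhausts the learnable part of the weight space up to a null set.

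The results concern the worst case over input distributions, and the scale at which shattering occurs depends on the network. They do not exclude bounds for particular distributions or for noisy networks [9]. For $k\ge2$ we have proved that each single deep subtree is forgotten. This suffices for Corollary 20, but it is weaker than uniform approximation of the real-valued output under truncation of all subtrees at once. We have not determined whether that stronger property is necessary as well, and the converse for sets of weights is established here only for sequences.

## References

[1] Agrachev, A., and Sarychev, A. (2020). Control in the spaces of ensembles of points. *SIAM Journal on Control and Optimization*, 58:1579-1596.

[2] Albertini, F., and Dai Pra, P. (1995). Forward accessibility for recurrent neural networks. *IEEE Transactions on Automatic Control*, 40:1962-1968.

[3] Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615-631.

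[4] Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252-268.

[5] Barreira, L., and Pesin, Y. (2007). *Nonuniform Hyperbolicity*. Cambridge University Press.

[6] Bengio, Y., Simard, P., and Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*, 5:157-166.

[7] Bierstone, E., and Milman, P.D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5-42.

[8] Chen, M., Li, X., and Zhao, T. (2019). On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947.

[9] Fathollah Pour, A., and Ashtiani, H. (2023). On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423.

[10] Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507-555.

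[11] Freudenthal, H., and Hurewicz, W. (1936). Dehnungen, Verkürzungen, Isometrien. *Fundamenta Mathematicae*, 26:120-122.

[12] Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae*, 4:118-138.

[13] Gonon, L., Grigoryeva, L., and Ortega, J.-P. (2019). Risk bounds for reservoir computing. arXiv:1910.13886.

[14] Hammer, B. (1999). On the learnability of recursive data. *Mathematics of Control, Signals, and Systems*, 12:62-79.

[15] Hammer, B., and Tiňo, P. (2003). Recurrent neural networks with small weights implement definite memory machines. *Neural Computation*, 15:1897-1929.

[16] Hammer, B., Tiňo, P., and Micheli, A. A mathematical characterization of the architectural bias of recursive models. Manuscript.

[17] Jaeger, H. (2001). *The "echo state" approach to analysing and training recurrent neural networks*. GMD Report 148.

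[18] Jakubczyk, B., and Sontag, E.D. (1990). Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM Journal on Control and Optimization*, 28:1-33.

[19] Koiran, P., and Sontag, E.D. (1998). Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86:63-79.

[20] Manjunath, G. (2020). Stability and memory-loss go hand-in-hand: three results in dynamics and computation. *Proceedings of the Royal Society A*, 476:20200563.

[21] Miller, J., and Hardt, M. (2018). Stable recurrent models. arXiv:1805.10369.

[22] Schreiber, S.J. (1998). On growth rates of subadditive functions for semiflows. *Journal of Differential Equations*, 148:334-350.
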